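# The cost of multivalued initial conditions in optimal control of delay-differential inclusions with independent algebraic delays

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how fast the optimal value of a nonconvex Bolza problem for a delay-differential inclusion can be approximated when the initial function is selected from a set-valued mapping. The data are bounded and Lipschitz, and the dimension is fixed. The $m$ delays are fixed, algebraic and rationally independent, and the horizon is at least twice the largest delay. A subtractive algorithm applied to the delays stops with $\mu$ numbers, where $\mu=1$ or $3\le\mu\le m$. Put $\gamma=(m-1)/(m+1)$ if $\mu=1$ and $\gamma=\max\{1,\mu-3\}$ otherwise. We compute the value, with tolerance $\varepsilon$ in the cost and endpoint constraints, in time $\exp(\varepsilon^{-\gamma+o(1)})$ times a polynomial in the Lipschitz modulus of the data with respect to time. Under the Exponential Time Hypothesis no smaller exponent is valid in all dimensions, and for $\mu\ne3$ none is valid even for scalar systems. In particular, with three delays, freeing the initial function raises the exponent from $1/2$ to $1$ exactly when the delays are the sides of a triangle.

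**Keywords:** delay-differential inclusions, multivalued initial conditions, discrete approximations, computational complexity, subtractive algorithms.

## 1. Introduction

Let $0<\Delta_1<\dots<\Delta_m$ and write $x[t]:=(x(t),x(t-\Delta_1),\dots,x(t-\Delta_m))$. We consider the Bolza problem (P):

$$\text{minimize } J[x]:=\varphi(x(0),x(T))+\int_0^T f(t,x[t],\dot x(t))\,dt \tag{1}$$

among measurable functions $x:[-\Delta_m,T]\to\mathbb R^n$ that are absolutely continuous on $[0,T]$ and satisfy

$$\dot x(t)\in F(t,x[t])\quad\text{a.e. on }[0,T],\qquad |x(0)|\le1, \tag{2}$$

$$x(t)\in C(t)\quad\text{a.e. on }[-\Delta_m,0), \tag{3}$$

$$(x(0),x(T))\in\Omega. \tag{4}$$

Necessary optimality conditions in the presence of the multivalued initial condition (3) were obtained by Clarke and Watkins (1986) and by Mordukhovich and Wang (2003). The latter authors treat one delay by discrete approximations, and they single out (3) as the feature that separates delayed systems from ordinary ones. Their approximations are built around a known optimal arc, and their convergence theorem assumes convexity of $C$ and stability under relaxation. For control systems with several delays and a variable initial function, a maximum principle is due to Boccia and Vinter (2017).

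Less is known about the work needed to solve (P) globally. Without delays, grid methods take time polynomial in the reciprocal accuracy when the dimension is fixed; see Chow and Tsitsiklis (1989), Dontchev and Farkhi (1989), and Rieger and Wawryk (2023). Commensurate delays can be removed by enlarging the state, as in Göllmann, Kern and Maurer (2009). Toker and Özbay (1996) proved NP-hardness of a stability problem in which the number of delays grows. We know of no published result on the computational effect of (3).

We determine this effect for bounded Lipschitz data, rationally independent algebraic delays, and $T\ge2\Delta_m$. It depends on the sizes of the delays through the following procedure. Start with $D=\{\Delta_1,\dots,\Delta_m\}$. Stop if $D$ has one element or if its three largest elements are the sides of a triangle. Otherwise perform a *reflection* and repeat: replace the largest element $L$ by $2L'-L$, where $L'$ is the second largest, and delete the new number if it is negative. Let $\mu$ be the final number of elements, and put

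$$\gamma:=\begin{cases}(m-1)/(m+1)&\text{if }\mu=1,\\ 1&\text{if }\mu=3,\\ \mu-3&\text{if }\mu\ge4.\end{cases} \tag{5}$$

Theorem 5.1 shows that accuracy $\varepsilon$ is attainable in time $\exp(\varepsilon^{-\gamma+o(1)})$. It also shows, under the Exponential Time Hypothesis (ETH), that $\gamma$ is the least exponent valid in every dimension. For a prescribed initial function the corresponding exponent is always $(m-1)/(m+1)<1$. Thus (3) leaves the exponent unchanged when $\mu=1$, and otherwise raises it, to as much as $m-3$ for large $m$. Our approximations need no convexity, relaxation stability, or knowledge of an optimal arc.

Several ingredients are borrowed. In the variables $\Delta_m-\Delta_i$, reflection is the subtractive algorithm used to extend the periodicity theorem of Fine and Wilf (1965); see Castelli, Mignosi and Restivo (1999) and Tijdeman and Zamboni (2003). The upper bounds use recursive separation (Lipton and Tarjan, 1980), ball growing (Awerbuch, 1985), shifted boxes (Hochbaum and Maass, 1985), and the convexity of relaxed shifted controls (Warga and Zhu, 1992). The lower bounds follow Marx (2007) in combining short probabilistically checkable proofs with wiring in a grid; compare de Berg et al. (2020). The case $\mu=3$ adapts the recursive reading of tensor codes in Gupta, Guruswami and Singhal (2024).

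Section 2 states the assumptions and describes how the dynamics couple the initial values. Section 3 constructs the approximations. Section 4 collects combinatorial and arithmetic tools, and Section 5 proves the main theorem.

The closed unit ball is denoted by $\mathbb B$. Implied constants may depend on $n$, $T$, the delays, and an auxiliary exponent $\eta$.

## 2. Reduction of delays

The aim of this section is to show that the initial values interact like the sites of a lattice of dimension $\max\{\mu-2,0\}$. We first fix the setting.

**(H1)** The delays and $T$ are algebraic, the delays are linearly independent over $\mathbb Q$, and $T\ge2\Delta_m$.

**(H2)** The values of $F$ and $C$ are nonempty compact subsets of $\mathbb B$, and $\Omega$ is nonempty and closed. The integrand $f$ is defined for velocities in $\mathbb B$, with $|f|\le1$, and $|\varphi(0,0)|\le1$. The mappings $F,f,\varphi$ are Lipschitz with modulus $1$ in the variables other than $t$.

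**(H3)** The mappings $F,f,C$ are Lipschitz in $t$ with modulus $M\ge1$.

The dimension, horizon and delays are fixed. An algorithm receives $M$ and $\varepsilon\in(0,1/2)$ and may query the data. A query consists of a rational point and a positive integer $q$ in unary. It returns the value of $f$, $\varphi$ or $\operatorname{dist}(\cdot;\Omega)$ within $1/q$, or a subset of $q^{-1}\mathbb Z^n$ within Hausdorff distance $\sqrt n/q$ of the value of $F$ or $C$.

Let $V_\varepsilon$ be the infimum in (P) with $\Omega$ replaced by $\Omega+\varepsilon\mathbb B$. To *solve (P) with accuracy $\varepsilon$* means to return $w\in\mathbb Q\cup\{\infty\}$ such that

$$V_\varepsilon-\varepsilon\le w\le V_0+\varepsilon. \tag{6}$$

Without endpoint constraints, this says that $|w-V_0|\le\varepsilon$.

**LEMMA 2.1** *Under (H1), the reflection procedure stops, with $\mu=1$ or $\mu\ge3$. If $\mu\ge3$, further reflections delete nothing and eventually produce a set with $L-L'<\min D$.*

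*Proof.* Put $p:=L-L'$. Reflections preserve rational independence, so they produce neither zero nor a repeated element. A reflection without deletion lowers the sum of the elements by $2p$ and their maximum by $p$. It therefore preserves

$$e(D):=\sum_{\delta\in D}\delta-2\max D,$$

which is nonzero by independence.

Three numbers form a triangle exactly when their value of $e$ is positive. If the three largest elements do so, then $2L'-L>0$. After reflection these three still form a triangle and include the new maximum. Hence the new three largest form a triangle, and no deletion ever occurs afterwards.

Now ignore the triangle stopping rule, and suppose that a singleton is never reached. The cardinality is eventually constant. It cannot be two, since two elements keep their difference $p$ and the pair moves down by $p$ at each step. As $e(D)$ is eventually a nonzero constant, the maxima decrease to a positive limit. Their decrements $p$ tend to zero, so the new elements $L'-p$ have the same limit. Thus $\min D$ stays away from zero, and eventually $p<\min D$. At that stage the three largest elements form a triangle. ■

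For a set $D$ with maximum $L$, let $\Gamma(D)$ be the graph on $[0,L)$ with edges

$$\{u,u+L-\delta\},\qquad \delta\in D\setminus\{L\},\quad 0\le u<\delta.$$

Put $\Gamma:=\Gamma(\{\Delta_1,\dots,\Delta_m\})$, and let the vertex $u$ carry the initial value $x(u-\Delta_m)$. At a time $t<\Delta_m$, the vector $x[t]$ contains initial values only from the vertex $t$ and its neighbors. At later times it contains none.

Call an integer linear combination of the delays a *delay combination*.

**THEOREM 2.1** *Assume (H1), and put $d:=\max\{\mu-2,0\}$. There are rationally independent positive delay combinations $\theta,\alpha_1,\dots,\alpha_d$ and a map $\Psi:[0,T)\to\mathbb R/\theta\mathbb Z$ with $\Psi(0)=0$ such that:*

*(a) On each of finitely many half-open intervals with algebraic endpoints that partition $[0,T)$, the map $\Psi$ is translation by a delay combination.*

*(b) If $u,u'$ are adjacent in $\Gamma$, then $\Psi(u')-\Psi(u)=k\cdot\alpha$ for some $k\in\mathbb Z^d$ with $|k|=O(1)$.*

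*(c) For $u\in[0,\theta)$ and $1\le i\le d$, a path of length $O(1)$ in $\Gamma$ joins $u$ to the representative of $u+\alpha_i$ modulo $\theta$ in $[0,\theta)$.*

*Proof.* Reflect until $D$ is a singleton or $|D|=\mu\ge3$ and $L-L'<\min D$. We first treat the graph of this terminal set, with $\Psi(u):=u\bmod\theta$.

For a singleton take $\theta:=L$; there are no edges. Otherwise take $\theta:=L-L'$ and $\alpha_i:=L-\delta_i$, where the $\delta_i$ are the remaining $\mu-2$ elements. Property (b) is immediate. If $u<\theta$, then $u<\delta_i$, so $u$ is adjacent to $u+\alpha_i$. At most $L/\theta$ edges of length $\theta$ lead back into $[0,\theta)$, which gives (c).

Next we undo one reflection $D\mapsto D'$. Let $p=L-L'$, and define

$$\pi(u):=u\quad(u<L'),\qquad \pi(u):=u-p\quad(u\ge\max\{L',p\}).$$

Any remaining points satisfy $L'\le u<p$ and are isolated in $\Gamma(D)$.

For $v<L'$, the point $\pi(v+p)$ is equal or adjacent to $v$ in $\Gamma(D')$. Every edge of $\Gamma(D)$ has the form $\{u,v+p\}$ with $v=u+L'-\delta$, and this $v$ is equal or adjacent to $u$ in $\Gamma(D')$. Thus $\pi$ sends adjacent vertices to vertices at distance at most two.

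Conversely, an edge $\{u,u+L'-\delta\}$ of $\Gamma(D')$ with $\delta\in D$ is spanned in $\Gamma(D)$ by the path through $u+L-\delta$. The edges arising from the new element $L'-p$ already belong to $\Gamma(D)$.

Given a map $\Psi'$ for $D'$, put $\Psi:=\Psi'\circ\pi$ where $\pi$ is defined, and $\Psi(u):=u\bmod\theta$ elsewhere. The asserted properties persist, with the bounds in (b) and (c) at most doubled. After finitely many steps we reach $\Gamma$. Finally, put $\Psi(t):=t\bmod\theta$ for $t\ge\Delta_m$. ■

## 3. Efficient discrete approximations

In this section we prove the upper bounds. Adjoin the running cost as a state coordinate, so that the new velocity set is $\{(v,f(t,z,v)):v\in F(t,z)\}$ and the initial state lies in $B_0:=\mathbb B\times\{0\}$. We keep the notation $F$. Bounds and Lipschitz moduli change only by constant factors.

A *trajectory* is a solution of this enlarged inclusion that satisfies (3). Let $\mathcal E$ be the set of endpoint pairs of trajectories. It suffices to compute a finite set within Hausdorff distance $O(\varepsilon)$ of $\mathcal E$. Indeed, after dividing $\varepsilon$ by a constant, minimizing the cost over the computed pairs close to $\Omega$ gives (6). We may assume that $\varepsilon$ is small. Partition points below lie in a fixed number field and can be compared exactly in polynomial time.

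For a function $z$ on $[0,T]$ and a measurable selection $c$ of $C$, let $z_c$ be the extension of $z$ by $c$. We use the measurable selection theorems and Aumann's convexity theorem as presented in Aubin and Frankowska (1990, Chapter 8). We also need a form of Filippov's estimate.

**LEMMA 3.1** *Let $z$ and $v$ be measurable, $v(t)\in F(t,z_c[t])$ a.e., and $x_0\in B_0$. If $|z(t)-x_0-\int_0^tv|\le\delta$ on $[0,T]$, then some trajectory is uniformly within $O(\delta)$ of $z$ on $[0,T]$.*

*Proof.* Put $v^0:=v$ and $x^k(t):=x_0+\int_0^tv^k$. Choose a measurable nearest point $v^{k+1}(t)$ to $v^k(t)$ in $F(t,x^k_c[t])$. Then $|v^1-v^0|=O(\delta)$ and, for a constant $\ell$,

$$|v^{k+1}(t)-v^k(t)|\le\ell\int_0^t|v^k-v^{k-1}|.$$

The successive differences are $O(\delta(\ell T)^k/k!)$. Hence $x^k_c$ converges to the required trajectory. ■

Our first scheme divides time into cells that exchange approximate descriptions of the trajectory. The precision of each description is chosen by means of the following lemma.

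**LEMMA 3.2** *Consider a graph of bounded degree whose balls of radius $r\ge1$ have $O(r^m)$ vertices. Any set of $k\ge2$ vertices can be split, in polynomial time, into two parts of size at most $3k/4$ joined by $O(k^{1-1/m}\log k)$ edges.*

*Proof.* For bounded $k$, split as evenly as possible. Otherwise choose an integer $r\asymp k^{1/m}$ such that balls of radius $r$ have at most $k/4$ vertices.

In the induced subgraph, grow balls $B_j$ about any vertex. Some $j<r$ satisfies $|B_{j+1}|\le k^{1/r}|B_j|$, so $O(|B_j|\log k/r)$ edges leave $B_j$. Remove this ball and repeat in the remaining graph. Stop when at least $k/4$ vertices have been removed. At most $k/2$ have then been removed, and summing the edge bounds proves the lemma. ■

**THEOREM 3.1** *Assume (H1)–(H3), and suppose that $\mu=1$ or that $C$ is single-valued. Then (P) can be solved with accuracy $\varepsilon$ in time*

$$M^{O(1)}\exp\big(O(\varepsilon^{-(m-1)/(m+1)}\log^5(1/\varepsilon))\big).$$

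*For $m=1$, time $(M/\varepsilon)^{O(1)}$ suffices.*

*Proof.* If $\mu=1$, take $\Psi$ from Theorem 2.1. It is constant along edges of $\Gamma$, so times in different fibers of $\Psi$ use different initial values. If $C$ is single-valued, no initial values have to be chosen, and we take $\theta:=\Delta_m$ and $\Psi(t):=t\bmod\theta$. Assume first that $m\ge2$.

*Cells.* Regard $\Psi$ as a map into $[0,\theta)$. Cut $[0,T)$ at its discontinuities and at the delays, and cut $[0,\theta)$ at the endpoints of the images of the resulting intervals. Refine the latter partition into $N$ *cells* with lengths in $[h/2,h]$, where

$$N\asymp h^{-1}\asymp\varepsilon^{-m/(m+1)}\log^2(1/\varepsilon). \tag{7}$$

The preimage of a cell $I$ consists of $O(1)$ *strips* $I+g_j$. The $g_j$ come from a fixed finite set of delay combinations, and the strips of all cells partition $[0,T)$.

On $I$, the vector $X(s):=(x(s+g_j))_j$ satisfies an inclusion

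$$\dot X(s)\in\Phi_I(s,X(s),Y(s)).$$

Here $Y(s)$ lists the values $x(s+g_j-\Delta_i)$ with nonnegative arguments. The set $\Phi_I$ is the union, over admissible choices of the initial values used at the times $s+g_j$, of the product of the corresponding sets $F$. It is compact, bounded, $O(1)$-Lipschitz in $(X,Y)$, and $O(M)$-Lipschitz in $s$.

Form a multigraph on the cells. Insert a *continuity edge* for each pair of consecutive strips. Insert a *delay edge* for each pair of strips $A,A'$ and index $i$ with $(A-\Delta_i)\cap A'\ne\emptyset$; it is sent by $A'$ and received by $A$. The degrees are bounded.

A walk of length $r\le N$ from $I$ ends within $O(rh)$ of $I+\sum a_i\Delta_i$, where the integers $a_i$ are $O(r)$ and the sum is $O(1)$. There are $O(r^{m-1})$ such sums. Hence balls have $O(r^m)$ cells.

*Choice of precision.* Apply Lemma 3.2 recursively until only single cells remain. The resulting tree has depth $O(\log N)$. Put $B:=N^{1-1/m}$. If an edge $e$ is cut when a set of $k$ cells is split, let

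$$b_e:=\lceil B/k^{1-1/m}\rceil.$$

For a loop take $k=1$. The edges cut at one split have $\sum b_e=O(B\log N)$. Every edge leaving a set in the tree was cut at one of its ancestors, so

$$\sum_{e\text{ leaving the set}}b_e=O(B\log^2N). \tag{8}$$

A split of $k$ cells contributes $O(k^{2-2/m}B^{-1}\log N)$ to $\sum1/b_e$. Since $2-2/m\ge1$, the numbers $k^{2-2/m}$ at any one depth have sum at most $B^2$. Loops contribute $O(N/B)=O(B)$. By (7),

$$h^2\sum_e1/b_e=O(h^2B\log^2N)=O(\varepsilon). \tag{9}$$

*The finite problem.* A *message* on a continuity edge is a point of the lattice of mesh $\varepsilon^2$ in a fixed large ball. We also assign such messages to the times $0$ and $T$, the first within $O(\varepsilon^2)$ of $B_0$. A message on a delay edge $e$ is a step function on the sending strip, with $b_e$ equal steps and values of the same kind. The messages received by $I$ define an approximation $\widehat Y$ of $Y$. Put

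$$\tau_I:=\varepsilon+\sum_{e\text{ received by }I}h/b_e.$$

Divide $I$ into $\lceil M/\varepsilon^2\rceil$ steps of length $\sigma$. Fix a sufficiently large constant $K_0$. Call $I$ *consistent* if there is a polygonal function $X$ on these steps, with nodes in the lattice of mesh $\sigma\varepsilon$ and slopes at most $K_0$, such that:

1. Each component is within $K_0\varepsilon^2$ of the messages at the ends of its strip.
2. Each component is within $K_0(h/b_e+\varepsilon^2)$ of every message sent from its strip.
3. On a step beginning at $s$, the slope is within $K_0\tau_I$ of $\operatorname{co}\Phi_I(s,X(s),\widehat Y(s))$.

The distance in condition 3 is evaluated within $\varepsilon$. Consistency is decided by a path search in a graph of size $(M/\varepsilon)^{O(1)}$.

Rounding a trajectory gives messages for which all cells are consistent. For condition 3, note that during a step the true velocity stays within $O(\tau_I)$ of the set $\Phi_I$ appearing there. Its average is therefore that close to the convex hull, and rounding changes the slope by $O(\varepsilon)$.

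Conversely, suppose all cells are consistent. The polygonal components form a function $z$ whose jumps have total size $O(N\varepsilon^2)=O(\varepsilon)$. Let $Y_z$ denote its actual delayed values. Throughout $I$, conditions 1–3 put $\dot X(s)$ within $O(\tau_I)$ of $\operatorname{co}\Phi_I(s,X(s),Y_z(s))$. Project $\dot X$ onto this convex set. On each step, Aumann's theorem replaces the projection by a selection of $\Phi_I$ with the same integral.

Select the corresponding initial values measurably. Choices in different fibers do not conflict, so we obtain $c$ and $v(t)\in F(t,z_c[t])$ with

$$\sup_t\Big|z(t)-z(0)-\int_0^tv\Big|=O\Big(\varepsilon+\sum_Ih\tau_I\Big)=O(\varepsilon),$$

by (9). Lemma 3.1 shows that the endpoint messages of consistent assignments approximate $\mathcal E$ within $O(\varepsilon)$.

*Computation.* Enumerate the two endpoint messages. For every set in the tree, tabulate the assignments on its outgoing edges that extend to make all its cells consistent. At a leaf, enumerate the incident messages and test consistency. At any other node, combine the tables of its children.

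A message has $O(b_e\log(1/\varepsilon))$ bits. By (8), each table and each combination involves $\exp(O(B\log^3(1/\varepsilon)))$ assignments. Now (7) gives the stated time.

If $m=1$, then $\Psi(t)=t\bmod\Delta_1$, and the delayed states are themselves components of $X$. Use the unrefined partition, omit delay messages, and put $\tau_I=\varepsilon$. Only $O(1)$ continuity messages remain, so the same procedure takes polynomial time. ■

When $\mu\ge3$, the initial values cannot be separated into cells in this way. We instead enumerate approximate state arcs and test them with the Hamiltonian

$$H(t,z,p):=\max\{\langle p,v\rangle:v\in F(t,z)\}.$$

**THEOREM 3.2** *Assume (H1)–(H3) and $\mu\ge3$. Then (P) can be solved with accuracy $\varepsilon$ in time*

$$M^{O(1)}\exp\big(O(\varepsilon^{-\max\{1,\mu-3\}}\log(1/\varepsilon))\big).$$

*Proof.* Put $N:=\lceil1/\varepsilon\rceil$ and $t_j:=jT/N$. Consider polygonal arcs $\xi$ with nodes at the $t_j$, node values in the lattice of mesh $\varepsilon$, increments $O(\varepsilon)$, and $\operatorname{dist}(\xi(0);B_0)=O(\varepsilon)$. There are $\exp(O(N))$ of them, and every trajectory is within $O(\varepsilon)$ of one.

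Let $A(\xi)$ consist of the vectors $(\int_0^{t_j}v)_{j=1}^N$, where $v(t)\in F(t,\xi_c[t])$ for some selection $c$ of $C$. Let $\varrho(\xi)$ be the distance from $(\xi(t_j)-\xi(0))_j$ to $A(\xi)$ in the norm $\max_j|\cdot|$. If $\xi$ is within $O(\varepsilon)$ of a trajectory, then $\varrho(\xi)=O(\varepsilon)$. Lemma 3.1 gives the converse. It therefore suffices to compute $\varrho(\xi)$ within $O(\varepsilon)$.

*Convexity.* The closure of $A(\xi)$ is convex. To see this, take admissible pairs $(c,v)$ and $(c',v')$. By Kronecker's theorem there are integers $\ell\to\infty$ with $\ell\alpha_i/\theta\to0$ modulo $1$ for every $i$. Let $E_\ell$ be the set of $t$ for which the fractional part of $\ell\Psi(t)/\theta$ is below $1/2$. Its indicator converges weakly to $1/2$.

Use $(c,v)$ at vertices and times in $E_\ell$, and $(c',v')$ elsewhere. By Theorem 2.1(b), the resulting velocity is inadmissible only on a set whose measure tends to zero. Replace it there by any admissible selection. The integrals converge to the midpoint of the two given vectors, which proves convexity of the closure.

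Consequently,

$$\varrho(\xi)=\max_{\sum|\lambda_j|\le1}\Big\{\sum_j\langle\lambda_j,\xi(t_j)-\xi(0)\rangle-\sup_c\int_0^TH(t,\xi_c[t],p(t))\,dt\Big\}, \tag{10}$$

where $p(t):=\sum_{t_j>t}\lambda_j$. The expression in braces is $O(1)$-Lipschitz in $\lambda$ for the norm $\sum|\lambda_j|$. We may thus restrict $\lambda$ to an $\varepsilon$-net of size $\exp(O(N\log N))$.

*Averaging over boxes.* Fix $\xi$ and $\lambda$. The integral over $[\Delta_m,T]$ in (10) is independent of $c$ and is computed by a Riemann sum. Let $\Sigma$ be the supremum of the integral over $[0,\Delta_m)$.

For $s\in\mathbb R/\theta\mathbb Z$ and $k\in\mathbb Z^d$, define the *site*

$$Z_k(s):=\{u\in[0,\Delta_m):\Psi(u)=s+k\cdot\alpha\}.$$

For fixed $s$, the sites are disjoint and have $O(1)$ points each. The Hamiltonian at a time in $Z_k(s)$ uses initial values only from sites whose indices are within a constant $r_0$ of $k$.

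Let $Q:=\{0,\dots,N-1\}^d$, and let $Q^\circ$ consist of the indices whose $r_0$-neighborhood lies in $Q$. Define $U(s)$ by summing the Hamiltonians over the sites in $Q^\circ$ and maximizing over the initial values at the sites in $Q$. We claim that

$$\Sigma=N^{-d}\int_0^\theta U(s)\,ds+O(1/N). \tag{11}$$

For any $c$, integration over $s$ gives $\int U\ge|Q^\circ|\int_0^{\Delta_m}H\,dt$. Since $H$ is bounded and $|Q^\circ|=N^d(1-O(1/N))$, this proves the upper estimate for $\Sigma$.

For the lower estimate, choose integers $\ell\to\infty$ with $\ell\alpha_i/\theta\to N^{-i}$ modulo $1$. The numbers $\sum k_iN^{-i}$, $k\in Q$, are precisely the multiples of $N^{-d}$ in $[0,1)$. Hence there are $\eta_\ell\to0$ such that the sets

$$B_\ell:=\{s:\eta_\ell<\operatorname{frac}(\ell s/\theta)<N^{-d}-\eta_\ell\}$$

have disjoint translates $B_\ell+k\cdot\alpha$, $k\in Q$. The translates with $k\in Q^\circ$ omit measure $O(1/N)+o(1)$. Choose $c$ measurably to attain $U(s)$ for every $s\in B_\ell$. Then

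$$\Sigma\ge\int_{B_\ell}U-O(1/N)-o(1).$$

The indicators of $B_\ell$ converge weakly to $N^{-d}$, and (11) follows.

*Computation.* Replacing the sets $C$ by $\varepsilon$-nets changes $U(s)$ by $O(\varepsilon N^d)$. Sweep through $Q$ in lexicographic order by dynamic programming, remembering the last $O(N^{d-1})$ sites. This evaluates $U(s)$ to that accuracy with $\exp(O(N^{d-1}\log N))$ operations.

The function $N^{-d}U$ is bounded and is $O(M)$-Lipschitz between $N^{O(1)}$ breakpoints. A Riemann sum with $(MN)^{O(1)}$ points therefore evaluates (11) within $O(\varepsilon)$. Multiplying by the number of pairs $(\xi,\lambda)$, and recalling that $d-1=\mu-3$, proves the theorem. ■

## 4. Combinatorial and arithmetic tools

This section prepares the lower bounds. ETH asserts that, for some $c>0$, satisfiability of 3-CNF formulas in $\nu$ variables cannot be decided in deterministic time $O(2^{c\nu})$.

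For a loopless multigraph $G$, let $\operatorname{unc}(G)$ be the least number of edges with equal end values under an assignment of bits to its vertices. We use two known results.

**PROPOSITION 4.1** *There are constants $D_0$ and $\kappa>0$ with the following property. Under ETH, for no $\beta'<1$ can $\operatorname{unc}(G)$ be computed within $\kappa S$ in time $\exp(O(S^{\beta'}))$ for all $G$ with $S$ vertices and degrees at most $D_0$.*

This is the standard combination of the sparsification lemma of Impagliazzo, Paturi and Zane (2001), the quasilinear-size PCP theorem of Dinur (2007), and the linear-size reductions to bounded-degree Max-Cut of Papadimitriou and Yannakakis (1991). Below, $G$ always has $S$ vertices, at least one edge, and degrees at most $D_0$.

**PROPOSITION 4.2** (Schmidt, 1970) *Let $\omega_0,\dots,\omega_l$ be rationally independent real algebraic numbers, and let $\eta>0$. There is $c>0$ such that every nonzero integer vector $a$ satisfies*

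$$\Big|\sum_{i=0}^la_i\omega_i\Big|\ge c\prod_{i=1}^l\max\{1,|a_i|\}^{-1-\eta}.$$

The next lemma transfers $G$ into any graph that contains a sufficiently large grid. Its routing step is classical; see Baumslag and Annexstein (1991).

**LEMMA 4.1** *Fix $q\ge2$, and let $S\le K^{q-1}$. Suppose that $\{0,\dots,2qK\}^q$ is mapped injectively into a graph of bounded degree, with grid neighbors joined by given paths of bounded length. In time polynomial in $K$, one can construct an alphabet of bounded size and uniformly bounded tables $w_e$ on the edges of these paths such that*

$$\min_{(a_u)}\sum_{e=\{u,u'\}}w_e(a_u,a_{u'})=\operatorname{unc}(G), \tag{12}$$

*where the minimum is over labelings of the vertices by that alphabet.*

*Proof.* Put $r:=q-1$, and place the vertices of $G$ in $\{0,\dots,K-1\}^r$ on the bottom layer of the grid. Split its edges into at most $2D_0$ matchings. Each matching defines a permutation of this face.

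Every such permutation is a product of $2r-1$ permutations that each alter only one coordinate. Indeed, join the source line and target line of each point, using lines in the last coordinate direction. This gives a $K$-regular bipartite multigraph, whose edges can be properly colored with $K$ colors by König's theorem. Move each point to the position given by its color, permute within the resulting slices, and correct the last coordinate. Induction within the slices proves the assertion.

A permutation that alters coordinate $i$ can be routed through $K$ layers. A point with $i$th coordinate $j$ rises $j$ layers, moves horizontally to its destination, and completes the rise. At most three routes visit any grid point during this stage. After all stages, descend vertically to the bottom layer.

Substitute the given paths for the grid edges. Each edge of $G$ is now represented by a walk, and every host vertex is visited $O(1)$ times in total. Give a host vertex one bit for each interior visit, and one bit if it represents a vertex of $G$. Charge $1$ for unequal bits at each step of a walk except the last, and charge $1$ for equal bits at the last step.

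For given end bits, the least charge of a walk is $0$ if they differ and $1$ otherwise. Collecting the charges on each host edge gives (12). ■

We extend tables to real arguments by *random rounding*. Represent an alphabet by a rectangular grid of spacing $\rho$ in a space of fixed dimension. Project each real coordinate onto the range of the grid, and round it randomly to a neighboring grid value so as to preserve its mean. Let $W_e$ be the expectation of $w_e$ when all coordinates are rounded independently.

Then $W_e$ agrees with $w_e$ on the grid and has Lipschitz modulus $O(\max|w_e|/\rho)$. Moreover, (12) remains true for $W_e$ and arbitrary real labels, since the extended sum is an average of discrete sums.

For $\mu=3$ we need a code whose bits can be certified by conditions along a single path. Fix an integer $b\ge2$ and write $[b]:=\{1,\dots,b\}$. There is a map $E:\{0,1\}^b\to\{0,1\}^{8b}$ whose values have pairwise Hamming distances at least $b$. It can be chosen greedily, because a ball of radius $b$ has at most $(8e)^b<2^{5b}$ words.

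For $k\ge1$, order the positions $j=(j_1,\dots,j_k)\in[8b]^k$ lexicographically. A *run* for an address $a\in[b]^k$ assigns to each position a tuple $(z^1,\dots,z^k)$ of words in $\{0,1\}^b$, subject to two rules:

**(R1)** At position $j$, one has $z^{l+1}_{a_{l+1}}=E(z^l)_{j_l}$ for $1\le l<k$.

**(R2)** The word $z^l$ is the same at consecutive positions with the same prefix $(j_1,\dots,j_{l-1})$.

In particular, $z^1$ is constant. The *value* of the run is $z^1_{a_1}$. Its *output* is the word whose letter at $j$ is $E(z^k)_{j_k}$.

**LEMMA 4.2** *(a) For every $\zeta:[b]^k\to\{0,1\}$ there is a word $y$ such that each address $a$ has a run with value $\zeta(a)$ and output $y$.*

*(b) Two runs for the same address with different values have outputs differing in at least $b^k$ positions.*

*Proof.* Put $\zeta^0:=\zeta$, obtain $\zeta^l$ by applying $E$ along the $l$th coordinate of $\zeta^{l-1}$, and let $y:=\zeta^k$. The required run is

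$$z^l:=\zeta^{l-1}(j_1,\dots,j_{l-1},\,\cdot\,,a_{l+1},\dots,a_k).$$

For (b), rule (R2) makes $z^l$ a function of the prefix of length $l-1$. If two runs have different $z^l$ at a prefix, their encodings differ for at least $b$ values of $j_l$. For each of these, the words $z^{l+1}$ differ by (R1), or the outputs differ if $l=k$. Starting at $l=1$ gives $b^k$ positions. ■

## 5. Complexity of delay-differential inclusions

We now return to (P) and show that the exponents of Section 3 are optimal under ETH.

**THEOREM 5.1** *Assume (H1), let $\gamma$ be given by (5), and consider problems satisfying (H2) and (H3).*

*(a) For every $n$, problem (P) can be solved with accuracy $\varepsilon$ in time*

$$M^{O(1)}\exp\big(O(\varepsilon^{-\gamma}\log^5(1/\varepsilon))\big).$$

*(b) Assume ETH and let $0<\beta<\gamma$. There is a dimension $n$ in which no algorithm does so in time $M^{O(1)}\exp(O(\varepsilon^{-\beta}))$. This holds even with $\varphi=0$, $\Omega=\mathbb R^{2n}$, and convex-valued $F$ and $C$. If $\mu\ne3$, one can take $n=1$.*

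*(c) For single-valued $C$, assertions (a) and (b) hold with $\gamma$ replaced by $(m-1)/(m+1)$, whatever the value of $\mu$. In (b) one can then take $n=1$ and $M=1$.*

*Proof.* The upper bounds are Theorems 3.1 and 3.2.

For each lower bound we transform a graph $G$, with $S$ large, into a problem whose value is a known positive multiple of $\operatorname{unc}(G)$. We take $\varphi=0$ and $\Omega=\mathbb R^{2n}$. The modulus $M$ will be polynomial in $S$, and queries can be answered in time polynomial in $S$ and their length. Each integrand is finally divided by a constant to meet (H2) and (H3).

By Proposition 4.1, it suffices to check that the accuracy needed to recover $\operatorname{unc}(G)$ within $\kappa S$ satisfies

$$\varepsilon^{-\beta}=O(S^{\beta'})\quad\text{for some }\beta'<1. \tag{13}$$

Fix a small rational $\eta\in(0,1)$. A *tent* over an interval is the symmetric triangular function of height $1$ supported there.

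*Step 1: a prescribed initial function, $m\ge2$.* Take $n=1$, $C=\{0\}$ and $F=[-1,1]$. Put

$$K:=\lceil S^{1/(m-1)}\rceil,\qquad k_m:=\lceil K^{m+\eta}\rceil,\qquad h:=\frac{\Delta_m}{k_m+1/2}.$$

For $i<m$, let $k_i$ be an integer nearest to $\Delta_i/h$. Form a graph on $\{0,\dots,2k_m\}$ by joining vertices whose difference is one of $k_1,\dots,k_m,k_m+1$. Associate the difference $k_i$ with the delay $\Delta_i$, and the difference $k_m+1$ also with $\Delta_m$.

Map the grid $\{0,\dots,2mK\}^m$ into this graph by

$$(z_0,\dots,z_{m-1})\mapsto\Big(z_0+\sum_{1\le i<m}z_ik_i\Big)\bmod k_m.$$

Grid neighbors are joined by paths of length at most three. The map is injective for large $K$. Indeed, the difference $z$ of two points with the same image satisfies $z_0+\sum_{1\le i<m}z_ik_i=z_mk_m$ for an integer $z_m=O(K)$. Multiplication by $h$ gives

$$\sum_{1\le i<m}z_i\Delta_i-z_m\Delta_m=O(Kh)=O(K^{1-m-\eta}).$$

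Proposition 4.2, applied with a smaller exponent, forces $z_1=\dots=z_m=0$, and then $z_0=0$.

Apply Lemma 4.1 and space the labels equally in $[0,h/20]$. Attach to vertex $j$ the interval $P_j:=[jh,(j+0.9)h]\subset[0,T]$. For an edge $e=\{j,j'\}$ with $j<j'$ and associated delay $\Delta_e$, the set $P_{j'}\cap(P_j+\Delta_e)$ contains an interval of length $2h/5$. Let $\psi_e$ be the tent over that interval, and put

$$\chi(t):=\max\Big\{0,\ h-40\operatorname{dist}\Big(t;\bigcup_jP_j\Big)\Big\}.$$

For a constant $\Lambda$, use the integrand

$$h\sum_e\psi_e(t)W_e(x(t-\Delta_e),x(t))+\Lambda\chi(t)|\dot x(t)|.$$

Only $O(1)$ tents overlap, so its Lipschitz modulus is $O(1)$ in all variables, including $t$.

Let $\nu_j$ be the variation of a trajectory on $P_j$. Replacing its values on each $P_j$ by $x(jh)$, and using the real-label form of (12), gives

$$J[x]\ge\frac{h^2}{5}\operatorname{unc}(G)-O(h)\sum_j\nu_j+\Lambda h\sum_j\nu_j.$$

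Choose $\Lambda$ to dominate the implied constant. Conversely, every labeling is realized without penalty by moving only in the middle halves of the gaps between the $P_j$. These have length $h/20$, and $\chi$ vanishes on them. Thus $V_0=h^2\operatorname{unc}(G)/5$.

The required accuracy is $\varepsilon\asymp h^2S\asymp K^{-m-1-2\eta}$. If $\beta<(m-1)/(m+1)$ and $\eta$ is small, (13) holds. This proves (c), and also (b) for $\mu=1$.

*Step 2: separation in $\Gamma$.* Let $\mu\ge3$, let $K$ be large, and put $h:=1/\lceil K^{d+\eta}\rceil$. By Theorem 2.1(a,b), each vertex within graph distance $O(K)$ of $0$ has the form

$$k_0\theta+k\cdot\alpha+g,\qquad |k|=O(K),$$

where $k_0$ and $k$ are integral and $g$ belongs to a fixed finite set of algebraic numbers. Differences of two such vertices, or of a vertex and a delay, have the same form.

Every nonzero number of this form exceeds $2h$ in absolute value for large $K$. If $g$ lies in the rational span of $\theta,\alpha$, clear denominators and apply Proposition 4.2 to $\theta,\alpha$. Otherwise apply it to $\theta,\alpha,g$, with last coefficient $1$. Both cases give a lower bound $cK^{-d-\eta/2}$.

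For these vertices $u$, the intervals $P_u:=[u,u+h]$ therefore lie in $[0,\Delta_m)$ and have gaps of at least $h$. The functions

$$c_u(s):=x(u+s-\Delta_m),\qquad 0\le s\le h,$$

can be chosen independently. For an edge with $u'=u+\Delta_m-\Delta_i$, the values $c_u(s)$ and $c_{u'}(s)$ are the entries $x(t-\Delta_m)$ and $x(t-\Delta_i)$ at time $t=u+s$. A cost depending on them can thus be included in $f$ at that time, and only $O(1)$ edges use any one time.

*Step 3: $\mu\ge4$.* Here $d\ge2$. Take $n=1$, $F=\{0\}$, $C=[0,1]$ and $K:=\lceil S^{1/(d-1)}\rceil$. Map the grid $\{0,\dots,2dK\}^d$ to the vertices $k\cdot\alpha\bmod\theta$ in $[0,\theta)$. This map is injective by rational independence. By Theorem 2.1(c), Lemma 4.1 applies, and all vertices used are within distance $O(K)$ of $0$.

Space the labels equally in $[0,1]$, and let $\psi$ be the tent over $[0,h]$. Step 2 provides an integrand with $M=O(1/h)$ for which

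$$J[x]=\int_0^h\psi(s)\sum_{e=\{u,u'\}}W_e(c_u(s),c_{u'}(s))\,ds.$$

By (12), $V_0=h\operatorname{unc}(G)/2$. The required accuracy is $\varepsilon\asymp hS\asymp K^{-1-\eta}$. Hence (13) holds for $\beta<d-1=\mu-3$ and small $\eta$.

*Step 4: $\mu=3$.* Now $d=1$, and Lemma 4.1 is unavailable. We store a codeword in the state arc and let the initial function test the edges of $G$ against it.

Choose $b$ with $b^\eta\ge8$, and choose $k$ with $S\le b^k<bS$. Identify the vertices of $G$ with distinct addresses in $[b]^k$. Put

$$N:=(8b)^k=O(S^{1+\eta}),\qquad R:=b^k/2.$$

For an edge $aa'$ of $G$, consider labelings $\ell$ of the $N$ positions by pairs of tuples, intended as runs for $a$ and $a'$. Given $y\in\{0,1\}^N$, define $\Theta_{aa'}(y,\ell)$ as the sum of these charges:

- $R$ for each position where either tuple violates (R1);
- $R$ for each consecutive pair where either sequence violates (R2);
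- $R$ if the two values, read at the first position, are equal;
- $1$ for each output letter of either sequence that differs from the corresponding letter of $y$.

We claim that

$$\min_y\sum_{aa'}\min_\ell\Theta_{aa'}(y,\ell)=R\operatorname{unc}(G). \tag{14}$$

Lemma 4.2(a), applied to an optimal assignment of bits, gives the upper bound. For the lower bound, fix $y$. Put $\zeta(a):=1$ if some run for $a$ has value $1$ and output at distance less than $R$ from $y$, and put $\zeta(a):=0$ otherwise.

Suppose that $\Theta_{aa'}(y,\ell)<R$. Then $\ell$ consists of two runs with different values, and both outputs are at distance less than $R$ from $y$. By Lemma 4.2(b), these values are $\zeta(a)$ and $\zeta(a')$. Thus every edge with $\zeta(a)=\zeta(a')$ contributes at least $R$, which proves (14).

It remains to realize (14) in (P). The component of $0$ in $\Gamma$ is infinite by Theorem 2.1(c). It therefore contains a simple path $u_1=0,u_2,\dots,u_N$. Breadth-first search finds one in polynomial time, since balls about $0$ grow linearly by Theorem 2.1(a,b). Apply Step 2 with $K=N$, so that $h\asymp N^{-1-\eta}$.

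There are $4^{bk}=S^{O(1)}$ possible labels at a position. Choose $n$, depending only on $\eta$, so that they can be represented by a grid of spacing $\rho\asymp S^{-\eta}$ in

$$C:=[0,n^{-1/2}]^n.$$

Unused grid points are assigned an arbitrary label. Take

$$F(t):=\Big\{(v,0,\dots,0):|v|\le\min\Big\{1,\ h^{-1}\operatorname{dist}\Big(t;\bigcup_jP_{u_j}\Big)\Big\}\Big\}.$$

The first state coordinate has a constant value $y_j$ on $P_{u_j}$ and can change by $h/4$ across every gap. Represent the bits by the levels $0$ and $h/4$. Every word is then attainable. Extend each charge to real state values and labels by random rounding.

Divide $[0,h]$ into $|G|$ equal intervals, where $|G|$ is the number of edges of $G$. Assign one interval to each edge $aa'$, with tent $\psi_{aa'}$. Every charge involves either one position or two consecutive positions. By Step 2, there is consequently an integrand for which

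$$J[x]=\rho h\sum_{aa'}\int_0^h\psi_{aa'}(s)\,\Theta_{aa'}\big((y_j)_j,(c_{u_j}(s))_j\big)\,ds.$$

At any time only $O(1)$ charges are active. The Lipschitz modulus is $O(hR)=O(1)$ in the delayed variables. It is $O(\rho)=O(1)$ in the state, because only the unit charges involve $y$. The integrand is bounded, and $M=O(|G|/h)$.

The values $y_j$ do not depend on $s$ or on the edge. We may therefore round them once, use the same random word for every edge, and apply (14). An optimal word and optimal labels, constant on each subinterval, attain the resulting lower bound. Hence

$$V_0=\frac{\rho h^2R}{2|G|}\operatorname{unc}(G).$$

Since $R\ge S/2$ and $|G|=O(S)$, an accuracy

$$\varepsilon\asymp\rho h^2S\ge cS^{1-\eta-2(1+\eta)^2}\ge cS^{-1-7\eta}$$

suffices. For $\beta<1$ and small $\eta$, this gives (13). ■

The exponent can be read off directly in the following cases.

**COROLLARY 5.1** *Assume (H1)–(H3) and ETH.*

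*(a) For three delays, the optimal exponent over all dimensions is $1$ if $\Delta_1+\Delta_2>\Delta_3$, and $1/2$ otherwise.*

*(b) For $m\ge4$, each of the values $(m-1)/(m+1),1,2,\dots,m-3$ is the optimal exponent for scalar problems with some choice of delays. The exponent is $m-3$ whenever $\Delta_{m-2}+\Delta_{m-1}>\Delta_m$.*

*Proof.* For three delays, $e(D)=\Delta_1+\Delta_2-\Delta_3$ is invariant until the first deletion. Thus $\mu=3$ if it is positive and $\mu=1$ otherwise.

For (b), choose $k\ge3$ delays in $(1,2)$, and make each further delay more than twice its predecessor. The further delays are deleted in turn, so $\mu=k$. If every delay after the first is more than twice its predecessor, then $\mu=1$. These are open conditions, so they can be met by independent algebraic numbers. Finally, if the three largest delays form a triangle, the procedure stops at once with $\mu=m$. Theorem 5.1 now applies. ■

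For example, the delays $(1,\sqrt2,\sqrt7)$ give exponent $1/2$, whereas $(1,\sqrt2,\sqrt3)$ give exponent $1$. With a prescribed initial function both give $1/2$.

Note that the largest exponents arise in Step 3, where the state is constant and $C$ is an interval, so they are due entirely to the choice of the initial function. For $\mu=3$, the dimension in the lower bound grows as $\beta$ approaches $1$, and we have not determined the exponent in an individual fixed dimension. Rationally dependent delays are also outside Theorem 5.1: there $e(D)$ can vanish and the proof of Lemma 2.1 no longer applies.
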